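\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newcommand\R{\mathbb{R}}
\newcommand\N{\mathbb{N}}
\newcommand\Z{\mathbb{Z}}
\newcommand\EE{\mathcal{E}}
\newcommand\HH{\mathcal{H}}
\newcommand\VV{\mathcal{V}}
\newcommand\one{\mathbf{1}}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\Res}{Res}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\title{Set optimization with periodic linear constraints:\\ a solution method for one index\\ and undecidability for two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
We study set optimization problems whose objective mapping is given by finitely many rational linear inequalities, repeated at every node of $\N^k$. There are auxiliary variables at every node, no initial conditions and no boundedness assumptions. For $k=1$ we prove that the objective mapping is always polyhedral convex and we compute a finite representation of it, which yields a finite solution method. For $k\geq 2$ we prove that every set defined by a computable sequence of rational linear inequalities occurs as its graph. Hence there is no solution method for $k\geq2$. In particular, it is undecidable whether a translation-invariant system of linear inequalities on $\N^2$ or $\Z^2$ has a real solution.
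\end{abstract}

\section{Introduction}

Linear programming began as a tool for planning over time: in Dantzig's account of its origins \cite{Dan82}, the first model is a time-staged one. The problem classes that grew out of it rest on the fact that auxiliary variables, such as later decisions, can be projected out without losing polyhedral convexity. Vector linear programming is even equivalent to this projection \cite{LoeWei16}.

The next class in this line is polyhedral convex set optimization. For a set-valued mapping $F:\R^n\rightrightarrows\R^q$ and a polyhedral convex cone $C\subseteq\R^q$, one considers
\begin{equation}\label{eq:p}\tag{P}
 \min F(x)+C\quad\text{ s.t. }\;x\in\R^n .
\end{equation}
The problem is \emph{feasible} if the graph $\gr F=\{(x,y)\mid y\in F(x)\}$ is nonempty, and $F$ is \emph{polyhedral convex} if $\gr F$ is a convex polyhedron. A point $\bar x$ with $F(\bar x)\neq\emptyset$ is a \emph{minimizer} if no $x$ satisfies $F(x)+C\supsetneq F(\bar x)+C$. The problem is \emph{bounded} if all values of $F$ lie in the sum of $C$ and one bounded set. In this case a \emph{solution} is a finite nonempty set $\bar S$ of minimizers with
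$$ C+\bigcup_{x\in\R^n}F(x)=C+\conv\bigcup_{x\in\bar S}F(x).$$
In general, a solution also contains minimizing directions, see \cite[Section 5]{Loe23}. L\"ohne and Schrage \cite{LoeSch13} solved the bounded case. L\"ohne \cite{Loe23}, see also \cite{Loe23ex}, removed the assumption: for every polyhedral convex $F$, a finite method computes a solution or finds that there is none. The graph may be given by a \emph{P-representation}, that is, by a finite linear system with auxiliary variables.

In the applications \cite{HamLoe24,Loe24}, $x$ is a first-stage decision, the auxiliary variables belong to finitely many later stages, and $F(x)$ is the set of outcomes which remain available. We ask whether a solution method without further assumptions still exists for infinitely many stages. Let $\N=\{0,1,\dots\}$. A \emph{plan} is an arbitrary function $z:\N^k\to\R^d$. Given a finite set $E\subseteq\N^k$ and $m\times d$ matrices $M^u$, $u\in E$, we set
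$$ (Mz)(v):=\sum_{u\in E}M^u z(v+u).$$
A \emph{periodic mapping with $k$ indices} is a mapping of the form
\begin{equation}\label{eq:F}
 F(x)=\{y\in\R^q\mid \exists z\;\;\forall v\in\N^k:\;Ax+By+(Mz)(v)\geq b\}.
\end{equation}
All data, including $C$, are rational. For $k=1$, the index is time and $F(x)$ consists of the outcomes that can be sustained forever from some initial state. A second index can be a location. It also appears when decisions are attached to the nodes of a recombining binomial scenario tree. Note that \eqref{eq:F} imposes the same constraints at every node.

As in \cite{Loe23}, the difficulty is unboundedness, because bounded plans can be replaced by constant ones (Proposition \ref{prop:bounded}). The answer depends on the number of indices.

Sections \ref{sec:growth} and \ref{sec:method} treat $k=1$. We show that every periodic mapping is polyhedral convex and that a small P-representation can be computed (Theorem \ref{thm:one}). Thus the method of \cite{Loe23} extends to all these problems.

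Sections \ref{sec:traj} to \ref{sec:two} treat $k\geq2$. We call a set \emph{effectively convex} if it is the solution set of a computable sequence of non-strict rational linear inequalities. The feasible set of a rational semidefinite program is an example, since semidefiniteness can be tested with integer vectors. We show that every effectively convex set is the graph of a periodic mapping with two indices (Theorem \ref{thm:two}). Consequently, feasibility is undecidable and solutions cannot be computed (Corollary \ref{cor:undec}).

The closest earlier work comes from program verification. For $k=1$ and fixed $(x,y)$, the existence of a plan is the nontermination of a \emph{linear constraint loop} over the reals. Tiwari \cite{Tiw04} decided this for affine updates by means of positive real eigenvalues, and Leike and Heizmann \cite{LeiHei18} used sums of geometric series as witnesses. The case $d=2$ was settled in \cite{Gui24}. Recently, the general problem was shown to be decidable \cite{Term1,Term2} and NP-complete \cite{Term2}. Proposition \ref{prop:poly} below gives another proof of decidability, and we claim no novelty for that consequence. Our contribution for $k=1$ is that the feasible right-hand sides form a polyhedron with an explicit description. Sets of feasible initial states behave differently: they need not be polyhedral even for linear dynamics \cite[Theorem 2.1]{AhmGun18}.

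Our results for $k\geq2$ show that the decidability theorem of \cite{Term1,Term2} fails as soon as there is a second index. Undecidability is classical for periodic systems with \emph{discrete} unknowns, by Berger's theorem on tilings \cite{Ber66}, and for integer unknowns it holds with one index \cite{Term2}. For real unknowns the feasible plans form a convex set, so a pattern can be blurred by averaging its translates. We therefore store information in the asymptotic \emph{directions} of the lattice, which translations do not move. We know of no earlier version of Theorem \ref{thm:one} or Theorem \ref{thm:two}. Borrowed tools are credited where they are used.

\section{Two motivating examples}

\begin{ex}\label{ex:plant}
A plant divides one unit of capacity, once and for all, into production $x\in[0,1]$ and waste treatment $1-x$. Later it commits to a delivery $y_1\geq0$ per period and to a bound $y_2$ on the growth of its waste deposit. Each delivered unit leaves one unit of waste. The stock $z_1(t)$ and the deposit $z_2(t)$ must satisfy
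$$ z(t)\geq0,\qquad z_1(t+1)-z_1(t)=x-y_1,\qquad x+y_1-1\leq z_2(t+1)-z_2(t)\leq y_2$$
for all $t\in\N$. For $x\in[0,1]$ this gives
$$ F(x)=\{y\in\R^2\mid 0\leq y_1\leq x,\;\;y_2\geq\max\{0,x+y_1-1\}\}.$$
With $C=\{0\}\times\R_+$, the minimizers form the interval $[\frac12,1]$, and $\{\frac12,1\}$ is a solution.

The two obvious finite substitutes give wrong answers. Constant plans do not exist for $x>\frac12$. Over any finite horizon, large initial values remove the constraints $y_1\leq x$ and $y_2\geq0$, and the only minimizer is $x=0$.
\end{ex}

We write $\sigma_i$ for the shift by one in the $i$-th index and $\Delta_i:=\sigma_i-1$.

\begin{ex}
Let $k=2$ and consider the constraints
$$ z\geq0,\qquad\Delta_1^2z=2,\qquad\Delta_1\Delta_2z=-2x,\qquad\Delta_2^2z=2y.$$
The equations say that $z$ is the sum of $v_1^2-2xv_1v_2+yv_2^2$ and an affine function. A plan exists if and only if this form is nonnegative on $\R^2_+$, that is, if $y\geq\max\{0,x\}^2$. So $F$ is not polyhedral convex.
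\end{ex}

Both examples depend on unbounded plans.

\begin{prop}\label{prop:bounded}
If the constraints in \eqref{eq:F} hold for a bounded plan, they hold for a constant plan.
\end{prop}
\begin{proof}
Average the constraints over $v\in\{0,\dots,N\}^k$. For each $u\in E$, the averages of $z(v+u)$ and $z(v)$ differ by $O(1/N)$. Thus any cluster point of the averages of $z$ is a feasible constant plan.
\end{proof}

\section{Growth of plans}\label{sec:growth}

In this section and the next, $k=1$. By collecting consecutive values of $z$ in one vector, we can assume $E=\{0,1\}$. We set $M(\lambda):=M^0+\lambda M^1$, and subscripts select rows. We study the system
\begin{equation}\label{eq:sys}
 (Mz)(t)\geq c,\qquad t\in\N,
\end{equation}
for $c\in\R^m$. Since plans can be shifted, it suffices to satisfy it \emph{eventually}, i.e., for all large $t$. We will show that some rows can be ignored for every $c$, and that polynomial plans suffice for the others.

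The first tool is a variant of Pringsheim's theorem.

\begin{prop}\label{prop:series}
Let $f_1,\dots,f_l$ be power series with nonnegative coefficients which converge at $w_0\geq0$. Let $a_1,\dots,a_l$ be real polynomials which are positive on some interval $(w_0,w_0+\varepsilon)$. If the formal power series $\sum_i a_if_i$ has radius of convergence greater than $w_0$, then so has every $f_i$.
\end{prop}
\begin{proof}
First let $w_0=0$. After moving powers of $w$ from $a_i$ to $f_i$, we have $a_i(0)>0$. Let $c_t$ be the $t$-th coefficient of $\sum_if_i$. Comparing coefficients gives $c_t\leq\Gamma^{t+1}+\Gamma(c_{t-1}+\dots+c_{t-L})$ for some constants $\Gamma$ and $L$. Hence $c_t$ grows at most exponentially.

Now let $w_0>0$ and $u:=w-w_0$. If $f=\sum_tc_tw^t$ has nonnegative coefficients and $f(w_0)<\infty$, then
$$ Tf:=\frac{f(w)-f(w_0)}{u}=\sum_tc_t\sum_{j<t}w^jw_0^{t-1-j}$$
has nonnegative coefficients and converges on $[0,w_0)$. As long as $T$ can be iterated, $T^jf(w)$ increases to $\sum_t\binom tjc_tw_0^{t-j}\in[0,\infty]$ as $w\uparrow w_0$. Denote this sum for $f_i$ by $\gamma_{ij}$.

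We claim that all $\gamma_{ij}$ are finite. Write $a_i=u^{e_i}b_i$ with $b_i(w_0)>0$. Let $\kappa_i:=\inf\{j\mid\gamma_{ij}=\infty\}\geq1$, and assume that $N:=\min_i(e_i+\kappa_i)$ is finite. On $[0,w_0)$, the function $\sum_ia_if_i$ is the sum of a polynomial and $u^N\Phi$, where
$$ \Phi:=\sum_{e_i\leq N}b_i\,T^{N-e_i}f_i+\sum_{e_i>N}u^{e_i-N}b_if_i .$$
Thus $\Phi$ is meromorphic at $w_0$. Let $w\uparrow w_0$. Then $\Phi\to\infty$ by the choice of $N$. Moreover $u\Phi\to0$, because the $f_i$ are bounded and $u\,T^jf_i=T^{j-1}f_i-\gamma_{i,j-1}\to0$ for $1\leq j\leq\kappa_i$. No meromorphic function has both properties, which proves the claim.

It follows that $\hat f_i(u):=\sum_j\gamma_{ij}u^j$ is the asymptotic expansion of $f_i(w_0+u)$ as $u\uparrow0$. Therefore $\sum_ia_i(w_0+u)\hat f_i(u)$ is the Taylor series of an analytic function. By the first case, every $\hat f_i$ converges at some $u>0$. Rearranging nonnegative terms gives $f_i(w_0+u)=\hat f_i(u)<\infty$.
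\end{proof}

The second tool is a standard fact of parametric linear programming. A \emph{basic solution} of $N\xi\geq r$ is obtained by solving the equations that belong to a nonsingular square submatrix of $N$, possibly the empty one, and setting the other variables to zero.

\begin{prop}\label{prop:param}
Let the data of a linear program with constraints $N(\lambda)\xi\geq r(\lambda)$ be rational functions of $\lambda$. Assume it has optimal solutions along a strictly monotone sequence $\lambda_\nu\to\rho\leq\infty$. Then there is a basic solution $\xi(\lambda)$ over $\R(\lambda)$ which is optimal for infinitely many $\lambda_\nu$ and feasible for all $\lambda$ near $\rho$ on the side of the sequence.
\end{prop}
\begin{proof}
For each $\nu$, some minimal face of the feasible set is optimal, and it contains a basic solution. The same submatrix occurs for infinitely many $\nu$, and it defines $\xi(\lambda)$. A rational function has constant sign near $\rho$ on each side.
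\end{proof}

Let $\VV$ be the space of $\R^d$-valued polynomials of degree at most $d$. For $\mu\geq1$, let $\EE_\mu$ be the convex cone of all finite sums
$$ h(t)=\sum_j\lambda_j^tp_j(t),\qquad\lambda_j>\mu,\quad p_j\in\VV,$$
for which $Mh$ is eventually nonnegative. Each row of $Mh$ is a sum of the same form. If it is not identically zero, its dominant term determines its sign for large $t$. We define
$$ I_\mu:=\{i\mid(Mh)_i\equiv0\text{ for all }h\in\EE_\mu\}$$
and call the rows in $I:=I_1$ \emph{slow}. These sets do not depend on $c$, and they increase with $\mu$. By summation we obtain $h_\mu\in\EE_\mu$ such that $(Mh_\mu)_i$ is eventually positive for every $i\notin I_\mu$. These rows grow faster than $\mu^t$ times any polynomial. Since $h_\mu$ has finitely many terms, $I_\lambda=I_\mu$ for $\lambda$ slightly above $\mu$.

\begin{prop}\label{prop:absorb}
Let $1\leq\mu<\lambda$ and $g(t)=\lambda^tp(t)$ with $p\in\VV$. If the rows $I_\lambda$ of $Mg$ are eventually nonnegative, then the rows $I_\mu$ vanish identically. In particular, if $I_\mu=I_\lambda=J$, then $M_J(\lambda)\xi\geq0$ implies $M_J(\lambda)\xi=0$.
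\end{prop}
\begin{proof}
We have $h_\lambda+g\in\EE_\mu$, and the rows $I_\mu$ of $Mh_\lambda$ vanish. For the second statement take $p\equiv\xi$.
\end{proof}

We pass from rational functions to plans by residues. For $\rho>0$ and a rational function $f$, let
$$ f^{[\rho]}(t):=\Res_{\lambda=\rho}f(\lambda)\lambda^{t-1}=\sum_{j\geq1}f_{-j}\binom{t-1}{j-1}\rho^{t-j},$$
where the $f_{-j}$ are Laurent coefficients of $f$ at $\rho$. A pole of order $\kappa$ yields $\rho^t$ times a polynomial of degree $\kappa-1$. If $f\geq0$ immediately to the right of $\rho$, then $f^{[\rho]}$ is eventually nonnegative. For a rational vector $\xi$ we have $M\xi^{[\rho]}=(M(\cdot)\xi)^{[\rho]}$.

Now let $z$ solve \eqref{eq:sys}. We set
$$ s:=Mz-c\geq0,\qquad\rho_i:=\limsup_{t\to\infty}s_i(t)^{1/t}\in[0,\infty].$$
The formal series $S=\sum_ts(t)\lambda^{-t}$ and $Z=\sum_tz(t)\lambda^{-t}$ satisfy
\begin{equation}\label{eq:formal}
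 S=M(\lambda)Z-r(\lambda),\qquad r(\lambda):=\lambda M^1z(0)+\frac{\lambda}{\lambda-1}\,c .
\end{equation}
The series $Z$ may diverge everywhere. Nevertheless, if $1\leq\rho<\infty$ and $\rho_i\leq\rho$ for all $i$ in a set $J$, then for all but finitely many $\lambda>\rho$,
\begin{equation}\label{eq:range}
 \exists\xi\in\R^d:\quad M_J(\lambda)\xi-r_J(\lambda)=S_J(\lambda)\geq0 .
\end{equation}
Indeed, take a polynomial basis of the left kernel of $M_J$ over $\R(\lambda)$. By \eqref{eq:formal}, it annihilates $S_J+r_J$ formally, and hence at every $\lambda>\rho$. For all but finitely many $\lambda$, it spans the left kernel of the real matrix $M_J(\lambda)$.

By Cramer's rule, a basic solution $\xi$ of $M_J(\lambda)\xi\geq r_J(\lambda)$ has a pole of order at most $d+1$ at $\rho$. Thus $\xi^{[\rho]}(t)=\rho^tp(t)$ with $p\in\VV$.

\begin{prop}\label{prop:slow}
For every solution of \eqref{eq:sys} and every $i\in I$, we have $\rho_i\leq1$.
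\end{prop}
\begin{proof}
Call row $i$ \emph{bad} if $i\in I_\mu$ for some $1\leq\mu<\rho_i$. Assume there are bad rows, and let $\rho\in(1,\infty]$ be the largest $\rho_i$ among them. For $\mu$ slightly below $\rho$ (for large $\mu$ if $\rho=\infty$), $I_\mu$ is a constant set $H$. It contains a row with $\rho_i=\rho$.

We first show that, if $\rho<\infty$, then $S_i(\rho)<\infty$ for all $i\in H$. Let $J:=I_\rho\supseteq H$. By the choice of $\rho$, we have $\rho_j\leq\rho$ for all $j\in J$. For $i\in H$ and $\lambda$ slightly above $\rho$, consider
$$ \max M_i(\lambda)\xi-r_i(\lambda)\quad\text{ s.t. }\quad M_J(\lambda)\xi\geq r_J(\lambda).$$
By \eqref{eq:range} it is feasible with value at least $S_i(\lambda)$. By Proposition \ref{prop:absorb} it is bounded. Take $\xi(\lambda)$ from Proposition \ref{prop:param} and let $f:=M_J(\cdot)\xi-r_J$. Since $r$ has no pole at $\rho>1$, the sequence $M_J\xi^{[\rho]}=f^{[\rho]}$ is eventually nonnegative. By Proposition \ref{prop:absorb} its row $i$ vanishes, so $f_i$ has no pole at $\rho$. Hence $S_i$ is bounded along a sequence $\lambda_\nu\downarrow\rho$, and $S_i(\rho)<\infty$ by monotone convergence.

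Next let $\lambda$ be slightly below $\rho\leq\infty$. By Proposition \ref{prop:absorb} and Stiemke's theorem of the alternative, the system $a\geq\one$, $a^TM_H(\lambda)=0$ is solvable. We apply Proposition \ref{prop:param} with zero objective and multiply by the square of a common denominator. This gives a polynomial vector $a$ with $a^TM_H\equiv0$ which is positive slightly below $\rho$. By \eqref{eq:formal},
$$ a^TS_H=-a^Tr_H .$$
Substitute $\lambda=1/w$ and multiply by a high power of $w$. The right-hand side becomes a power series with radius of convergence at least $1$. Proposition \ref{prop:series} applies with $w_0=1/\rho\in[0,1)$. It yields $\rho_i<\rho$ for all $i\in H$, a contradiction.
\end{proof}

\begin{prop}\label{prop:poly}
System \eqref{eq:sys} is solvable if and only if there is $p\in\VV$ such that $(Mp)_I-c_I$ is eventually nonnegative.
\end{prop}
\begin{proof}
Given $p$, the plan $p+h_1$ eventually satisfies all rows. Conversely, let \eqref{eq:sys} be solvable. By Proposition \ref{prop:slow}, \eqref{eq:range} holds for $J=I$ and $\rho=1$. Proposition \ref{prop:param} provides a basic solution $\xi$ with $f:=M_I(\cdot)\xi-r_I\geq0$ immediately to the right of $1$. Let $p:=\xi^{[1]}\in\VV$. Since $r^{[1]}\equiv c$, we obtain $(Mp)_I-c_I=f^{[1]}$, which is eventually nonnegative.
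\end{proof}

\section{Solution method for one index}\label{sec:method}

Eventual nonnegativity of a polynomial is a lexicographic condition on its coefficients, and such a condition is not closed. We now show that it becomes polyhedral after projection to the right-hand side.

Let $\HH$ be the convex cone of all $p\in\VV$ for which $(Mp)_I$ is eventually nonnegative. With $\deg0:=-1$, define
$$ \delta_i:=\max\{\deg(Mp)_i\mid p\in\HH\},\qquad i\in I.$$
We write $[t^j]$ for the coefficient of $t^j$, which is zero for $j=-1$.

\begin{prop}\label{prop:rep}
We have $y\in F(x)$ if and only if there is $p\in\VV$ such that, for all $i\in I$,
\begin{equation}\label{eq:rep}
 [t^j]\,(Ax+By+Mp-b)_i\;\begin{cases}=0&\text{for }j>\delta_i+1,\\ \geq0&\text{for }j=\delta_i+1.\end{cases}
\end{equation}
\end{prop}
\begin{proof}
Let $y\in F(x)$. By Proposition \ref{prop:poly}, there is $p\in\VV$ such that $s:=(Ax+By+Mp-b)_I$ is eventually nonnegative. The forward difference of an eventually nonnegative polynomial is eventually nonnegative. Since $\Delta s=(M\Delta p)_I$, we get $\Delta p\in\HH$ and thus $\deg s_i\leq\delta_i+1$. The coefficient $[t^{\delta_i+1}]s_i$ is zero or leading, so it is nonnegative.

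Conversely, let $p$ satisfy \eqref{eq:rep}. By summation there is $p^*\in\HH$ with $\deg(Mp^*)_i=\delta_i$ for all $i\in I$. Replace $p$ by $p+\Gamma p^*$ for a large $\Gamma$. This preserves \eqref{eq:rep} and makes the coefficient of $t^{\delta_i}$ positive whenever $\delta_i\geq0$. Then all slow rows are eventually nonnegative, and Proposition \ref{prop:poly} applies.
\end{proof}

For a vector $\delta'$ of integers $\delta'_i\geq-1$, consider the polyhedral cone
$$ Q(\delta'):=\{p\in\VV\mid\forall i\in I:\;\deg(Mp)_i\leq\delta'_i,\;\;[t^{\delta'_i}](Mp)_i\geq0\}.$$

\begin{algorithm}[ht]
\DontPrintSemicolon
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{$A$, $B$, $b$, $M^0$, $M^1$, ordering cone $C$}
\Output{a solution of \eqref{eq:p}, or the statement that there is none}
compute the set $I$ of slow rows\;
$\delta'_i\leftarrow d$ for all $i\in I$\;
\While{some $i\in I$ has $\delta'_i\geq0$ and $[t^{\delta'_i}](Mp)_i=0$ for all $p\in Q(\delta')$}{
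 $\delta'_i\leftarrow\delta'_i-1$\;}
form the P-representation \eqref{eq:rep} with $\delta=\delta'$\;
solve the resulting polyhedral convex problem, see \cite{Loe23,Loe23ex}\;
\caption{Solution method for periodic mappings with one index}\label{alg}
\end{algorithm}

\begin{thm}\label{thm:one}
Every periodic mapping with one index is polyhedral convex. For $E=\{0,1\}$, its graph has a computable rational P-representation with $d(d+1)$ auxiliary variables and at most $m(d+1)$ equations and inequalities. Algorithm \ref{alg} is correct and finite.
\end{thm}
\begin{proof}
System \eqref{eq:rep} is linear in $x$, $y$ and the coefficients of $p$, and it has the stated size. It remains to compute $I$ and $\delta$.

In an element $h\in\EE_1$, we can delete every term $\lambda_j^tp_j$ that is not dominant in some row of $Mh$. This changes neither the eventual signs of the rows nor the set of vanishing rows. So $m$ terms suffice. The eventual sign of a row is the sign of the first nonzero entry in a list of rational polynomials in the $\lambda_j$ and the coefficients of the $p_j$. Therefore ``$i\notin I$'' is a first-order sentence over the reals, which is decidable \cite{Tar51}.

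The loop maintains $\delta'\geq\delta$, because this inequality implies $\HH\subseteq Q(\delta')$. It stops after at most $m(d+1)$ passes, and each test consists of at most $m$ linear programs. At termination, summation gives $p\in Q(\delta')$ with $[t^{\delta'_i}](Mp)_i>0$ whenever $\delta'_i\geq0$. Then $p\in\HH$, and so $\delta'=\delta$.
\end{proof}

In Example \ref{ex:plant}, all rows are slow. We have $\delta_i=0$ for the rows $z(t)\geq0$ and $\delta_i=-1$ for the others. Thus \eqref{eq:rep} asks for an affine plan whose slopes are nonnegative and satisfy the remaining constraints.

\begin{rem}
Since feasibility is NP-hard \cite{Term2}, the first line cannot run in polynomial time unless $\mathrm P=\mathrm{NP}$. Suppose, however, that only plans with $\limsup\|z(t)\|^{1/t}\leq1$ are admitted. Then $\rho_i\leq1$ for every row, and the proofs of Propositions \ref{prop:poly} and \ref{prop:rep} hold with $I=\{1,\dots,m\}$ and $h_1=0$. In this case the P-representation is obtained in polynomial time.
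\end{rem}

\section{Encoding convex sets by trajectories}\label{sec:traj}

The construction for two indices has three steps. Here we describe a convex set by a system with one index and an initial condition. In Section \ref{sec:interval} we compress its time axis into the unit interval. In Section \ref{sec:two} we identify this interval with the directions in $\N^2$, which removes the initial condition.

For $R\subseteq\R^e\times\R^e$, an \emph{$R$-trajectory} is a sequence with $(\zeta_t,\zeta_{t+1})\in R$ for all $t\in\N$. The following auxiliary result combines linear programming duality with the well-known simulation of machines by piecewise linear recurrences, cf.\ \cite{SieSon95}.

\begin{prop}\label{prop:traj}
Let $a^0,a^1,\ldots\in\Z^r$ be a computable sequence. From a program for it, one can compute nonempty rational polytopes $R\subseteq[0,1]^{2e}$ and $R_0\subseteq[0,1]^{r+e}$ such that the following are equivalent for $\xi\in[0,1]^r$.
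\begin{enumerate}[(i)]
\item $\xi^Ta^l\geq0$ for all $l\in\N$.
\item There is an $R$-trajectory with $(\xi,\zeta_0)\in R_0$.
\end{enumerate}
\end{prop}
\begin{proof}
We check (i) with an accumulator $\alpha$, initially zero, and finitely many commands: add $\xi_i$, subtract $\xi_i$, halve, do nothing, and ``require $\alpha\geq0$ and reset to zero''. To check one inequality, we run through the binary positions of the numbers $|a^l_i|$, starting with the lowest. At each position we add $\operatorname{sign}(a^l_i)\xi_i$ for all $i$ with digit one, and then halve. The result is a positive multiple of $\xi^Ta^l$, to which we apply the last command. Throughout, $|\alpha|\leq2r$.

The sequence of commands is computable and independent of $\xi$. Up to idle steps, it can therefore be read from the control states of a counter machine that runs forever \cite{Min67}. We encode a configuration by the constant $1$, the indicator vector of the control state, and the numbers $2^{-c}$ for the counter values $c$. The zero test is $(2\cdot2^{-c}-1)^+$. The product of a bit $\beta$ and a number $\kappa\in[0,1]$ is $(\beta+\kappa-1)^+$. Counters are changed by factors $\frac12$ and $2$.

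Thus one step of the machine is a fixed list of assignments with results in $[0,1]$. Each takes the positive part of a rational linear combination of the previous configuration and earlier results. Collecting the results of step $t$ in a vector $g_t$, we obtain
\begin{equation}\label{eq:relu}
 g_t=(Ug_t+Vg_{t-1})^+,\qquad t\geq1,
\end{equation}
where $g_0$, $U$, $V$ are rational and $U$ is strictly lower triangular. After scaling the $i$-th entry by $\varepsilon^i$ for a small rational $\varepsilon>0$, the row sum norm of $U^T$ is at most $\frac18$. Choose a rational $\gamma\in(0,1)$ such that the same holds for $\gamma V^T$.

We now enforce \eqref{eq:relu} by linear constraints. For bounded sequences $\tilde g_t$, $\eta_t$, $\omega_t$, we require $\tilde g_0=g_0$, $\omega_1=\eta_1^TVg_0$ and, for $t\geq1$,
\begin{gather*}
 \tilde g_t\geq0,\qquad s_t:=\tilde g_t-U\tilde g_t-V\tilde g_{t-1}\geq0,\qquad\omega_t=\one^T\tilde g_t+\gamma\omega_{t+1},\\
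 0\leq\eta_t\leq2\cdot\one,\qquad\bar\eta_t:=\one-\eta_t+U^T\eta_t+\gamma V^T\eta_{t+1}\geq0 .
\end{gather*}
Telescoping gives
\begin{equation}\label{eq:gap}
 \sum_{t\geq1}\gamma^{t-1}\bigl(\eta_t^Ts_t+\bar\eta_t^T\tilde g_t\bigr)=\sum_{t\geq1}\gamma^{t-1}\one^T\tilde g_t-\eta_1^TVg_0=\omega_1-\eta_1^TVg_0 .
\end{equation}
The right-hand side is zero, so all terms on the left vanish. Since $\eta_t+\bar\eta_t\geq\frac12\one$, in every entry $s_t$ or $\tilde g_t$ is zero. Hence $\tilde g$ satisfies \eqref{eq:relu}, and $\tilde g=g$.

Conversely, the constraints can be met with $\tilde g=g$. Let $D_t$ be the diagonal $0$-$1$ matrix marking the positive entries of $g_t$. The map
$$ (\eta_t)_t\mapsto\bigl(D_t(\one+U^T\eta_t+\gamma V^T\eta_{t+1})\bigr)_t$$
is a contraction of the set of sequences with entries in $[0,2]$. At its fixed point we have $\bar\eta_t\geq0$, and the left-hand side of \eqref{eq:gap} is zero. So $\omega_t:=\sum_{j\geq t}\gamma^{j-t}\one^Tg_j$ satisfies the remaining constraints.

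Each command is a system of linear inequalities in the bounded variables $\alpha_t,\alpha_{t+1},\xi$. Its indicator $\beta_t\in\{0,1\}$ is a linear function of $\tilde g_t$. We impose these inequalities relaxed by $\Gamma(1-\beta_t)$ for a large constant $\Gamma$, together with $\alpha_1=0$. The whole system is then solvable if and only if (i) holds.

Finally, confine $\zeta_{t-1}:=(\tilde g_{t-1},\tilde g_t,\eta_t,\omega_t,\alpha_t,\xi)$ to a box containing all the values above, and rescale this box to the unit cube. Every constraint either concerns $\zeta_0$ or links consecutive states in a way that does not depend on $t$. This defines $R_0$ and $R$. They are nonempty because $\xi=0$ satisfies (i).
\end{proof}

This also shows that Theorem \ref{thm:one} would be false if initial conditions were allowed in \eqref{eq:F}.

\section{Compression to the unit interval}\label{sec:interval}

A \emph{graded system} with parameter $\zeta\in\R^e$ has the form
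\begin{equation}\label{eq:graded}
 G_l\,f^{(l)}(\theta)\geq\pi_l(\theta,\zeta),\qquad\theta\in[0,1],\quad l=0,1,2,
\end{equation}
with rational matrices $G_l$ and rational affine maps $\pi_l$. We require that it includes the bounds $\|f^{(l)}(\theta)\|_\infty\leq8$. A solution is a vector function $f$ with Lipschitz derivative, and for $l=2$ the inequality is meant almost everywhere.

Derivatives of different orders never occur in the same inequality. We need this in the next section, where they are scaled differently. The restriction still allows us to force infinitely many switches, in the manner of the chattering controls of Fuller \cite{Ful60} and Robbins \cite{Rob80}. These switches serve as a clock.

\begin{prop}\label{prop:graded}
For every nonempty rational polytope $R\subseteq[0,1]^{2e}$, one can compute a graded system which is solvable for $\zeta$ if and only if some $R$-trajectory starts at $\zeta$.
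\end{prop}
\begin{proof}
Let $j$ range over the integers modulo $3$. We use scalar functions $\chi_j,\beta_j,\tau_j$ and $\R^e$-valued functions $a_j,\hat a_j,\psi_j$. The clock is defined by
\begin{equation}\label{eq:clock}
 \chi_j\geq0,\qquad\chi_0+\chi_1+\chi_2=1,\qquad\beta_j''=8\chi_j-6\chi_{j-1}+\chi_{j-2},\qquad\beta_j\geq0 .
\end{equation}
The trajectory is carried by
\begin{equation}\label{eq:store}
 (a_j,\hat a_j)\in\chi_jR,\quad\tau_j'=2\chi_j-\chi_{j-1},\quad\psi_j'=2a_j-\hat a_{j-1},\quad0\leq\psi_j\leq\tau_j\one .
\end{equation}
Listing $j=0,1,2$, we prescribe the end values
\begin{equation}\label{eq:end}
 \beta(1)=(1,\tfrac12,0),\quad\beta'(1)=(4,-1,0),\quad\tau(1)=(1,0,0),\quad\psi_0(1)=\zeta .
\end{equation}

To obtain the form \eqref{eq:graded}, let $f$ consist of the $\beta_j$, primitives of $\tau_j,\psi_j$, and second primitives of $\chi_j,a_j,\hat a_j$. Membership in $\chi_jR$ is expressed by multiplying the right-hand sides of the inequalities of $R$ by $\chi_j$. An end condition $\varphi(1)=c$ is replaced by $\|\varphi(\theta)-c\|_\infty\leq8(1-\theta)$. Finally we add the required bounds.

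We first describe the intended clock. Let $t\in\N$, $h:=2^{-t-1}$, $J_t:=[h,2h]$ and $j\equiv t$. On $[h,8h]\cap[0,1]$ define
$$\begin{array}{c|ccc}
 &[h,2h]&[2h,4h]&[4h,8h]\\\hline
 \bar\chi_j&1&0&0\\
 \bar\beta_j&4(\theta-h)^2&4h^2+8h(\theta-2h)-3(\theta-2h)^2&\frac12(8h-\theta)^2\\
 \bar\tau_j&2(\theta-h)&4h-\theta&0
\end{array}$$
and let $\bar\beta_j(0)=\bar\tau_j(0)=0$. The pieces of $\bar\beta_j$, $\bar\beta_j'$ and $\bar\tau_j$ fit together continuously, and these functions have Lipschitz constants at most $8$. They satisfy all conditions in \eqref{eq:clock} to \eqref{eq:end} that involve only $\chi$, $\beta$ and $\tau$.

Let $(\zeta_t)$ be a trajectory with $\zeta_0=\zeta$. For $t\equiv j$, set $(a_j,\hat a_j):=(\zeta_t,\zeta_{t+1})$ on $J_t$ and $\psi_j:=\bar\tau_j\zeta_t$ on $[h,8h]\cap[0,1]$. Elsewhere let $(a_j,\hat a_j):=0$. With the intended clock and with primitives vanishing at $0$, this solves the graded system.

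Conversely, let a solution be given. We show by induction on $t$ that $\chi=\bar\chi$ almost everywhere on $J_t$. Assume that $\beta,\beta'$ agree with $\bar\beta,\bar\beta'$ at $2h=2^{-t}$, which is true for $t=0$. For $j\equiv t$, Taylor's formula gives
$$ 0\leq\beta_j(h)=\beta_j(h)-\bar\beta_j(h)=\int_h^{2h}(\theta-h)\,(\beta_j''(\theta)-8)\,d\theta .$$
By \eqref{eq:clock} we have $\beta_j''\leq8$, with equality only if $\chi_j=1$. Thus $\chi=\bar\chi$ almost everywhere on $J_t$. Then $\beta,\beta'$ agree with $\bar\beta,\bar\beta'$ at $h$, which completes the induction.

It follows that $\tau=\bar\tau$ and that $(a_j,\hat a_j)$ vanishes almost everywhere outside the intervals $J_t$ with $t\equiv j$. Let $(\zeta_t,\hat\zeta_t)$ be its mean value over such an interval. It lies in $R$ by convexity. From $\tau_j(h)=0$ we get $\psi_j(h)=0$ and hence $\psi_j(2h)=2h\zeta_t$. For $t=0$ this says $\zeta_0=\zeta$. For $t\geq1$ we also have $\tau_j(4h)=0$, so that
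$$ 0=\psi_j(4h)=2h\zeta_t-2h\hat\zeta_{t-1}.$$
Therefore $(\zeta_t)$ is an $R$-trajectory.
\end{proof}

\section{Problems with two indices}\label{sec:two}

For a node $v$ we write $N:=v_1+v_2$, and we let $\theta=v_2/N$ describe its direction. Periodic constraints cannot locate the origin, but they can prescribe the leading form of a polynomial. This is enough to express data depending on $\theta$.

\begin{prop}\label{prop:lattice}
For every graded system, one can compute a rational periodic system $Mz\geq c+K\zeta$ with two indices such that the following are equivalent for every $\zeta$.
\begin{enumerate}[(i)]
\item The graded system is solvable.
\item The periodic system is solvable on $\Z^2$.
\item The periodic system is solvable on $\N^2$.
\end{enumerate}
In this case there is a solution on $\N^2$ with $\|z(v)\|=O((1+\|v\|)^3)$.
\end{prop}
\begin{proof}
The function $\hat\pi_l(v):=N^{3-l}\pi_l(v_2/N,\zeta)$ is a form of degree $3-l$ whose coefficients are affine in $\zeta$. Let $\nabla:=\sigma_2-\sigma_1$. The plan consists of vector functions $s,P_0,P_1,P_2$ and scalar functions $\varepsilon_1,\varepsilon_2$. For $l=0,1,2$, we require at every node
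\begin{gather}
 G_l\nabla^ls+(\varepsilon_1+\varepsilon_2)\one\geq P_l,\label{eq:l1}\\
 \Delta_1^i\Delta_2^jP_l=\partial_1^i\partial_2^j\hat\pi_l\qquad(i+j=3-l),\label{eq:l2}\\
 (2\sigma_1-1)^5\varepsilon_1=\Delta_2^5\varepsilon_1=0,\qquad(2\sigma_2-1)^5\varepsilon_2=\Delta_1^5\varepsilon_2=0.\label{eq:l3}
\end{gather}
The right-hand sides in \eqref{eq:l2} do not depend on $v$, so the system is periodic. By Newton's interpolation formula, \eqref{eq:l2} means that $P_l-\hat\pi_l$ is a polynomial of degree less than $3-l$. Likewise, \eqref{eq:l3} means that $2^{v_i}\varepsilon_i(v)$ is a polynomial of degree at most four in each variable.

(i) $\Rightarrow$ (ii). Let $f$ solve \eqref{eq:graded}. Set $s(v):=N^3f(v_2/N)$ on $\N^2\setminus\{0\}$ and $s:=0$ elsewhere. Let $v\in\N^2$ and $N+l>0$. Then $(\nabla^ls)(v)$ is $(N+l)^{3-l}$ times a weighted mean of $f^{(l)}$ over the interval from $v_2/(N+l)$ to $(v_2+l)/(N+l)$. The weight is nonnegative and symmetric about the midpoint. Since $\pi_l$ is affine, we obtain
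$$ G_l(\nabla^ls)(v)\geq\hat\pi_l(v_1+\tfrac l2,\,v_2+\tfrac l2)=:P_l(v).$$
This is also true for $v=0$ and $l=0$, and $P_l$ satisfies \eqref{eq:l2}. With $\varepsilon_1=\varepsilon_2=0$ we have a solution on $\N^2$ of at most cubic growth.

On $\Z^2$ we take $\varepsilon_i(v):=\Gamma\,2^{-v_i}(1+v_1^2+v_2^2)^2$ instead. Outside $\N^2$ some $v_i$ is negative, and the other terms in \eqref{eq:l1} have at most cubic growth. Thus \eqref{eq:l1} holds everywhere if $\Gamma$ is large.

(ii) $\Rightarrow$ (iii) follows by restriction.

(iii) $\Rightarrow$ (i). For $N\geq1$, let $f_N$ be the piecewise linear function on $[0,1]$ with $f_N(i/N)=N^{-3}s(N-i,i)$. Let $D_N$ denote the forward difference quotient with step $1/N$. At $v=(N-l-i,i)$ we have
$$ (\nabla^ls)(v)=N^{3-l}(D_N^lf_N)(i/N).$$
We divide \eqref{eq:l1} by $N^{3-l}$ and let $N\to\infty$, keeping $i/N$ in a compact subset of $(0,1)$. The lower-order terms of $P_l$ and the terms $\varepsilon_1,\varepsilon_2$ vanish uniformly. By interpolation between the grid points,
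$$ G_lD_N^lf_N\geq\pi_l(\cdot,\zeta)-o(1)\one\qquad\text{locally uniformly on }(0,1).$$
These inequalities include bounds on $f_N$ and $D_Nf_N$. By the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly to some $f$. Along it, $D_N^lf_N\to f^{(l)}$ in the sense of distributions. Hence \eqref{eq:graded} holds on $(0,1)$ in this sense. In particular $f''$ is bounded, so $f$ extends to a solution on $[0,1]$.
\end{proof}

We can now combine the three steps.

\begin{thm}\label{thm:two}
Let $k\geq2$. Every effectively convex set $S\subseteq\R^n\times\R^q$ is the graph of a periodic mapping with $k$ indices. Its data can be computed from a program listing the inequalities of $S$. The same data define $S$ if $\N^k$ is replaced by $\Z^k$.
\end{thm}
\begin{proof}
It suffices to treat $k=2$, since further indices need not be used. Write the inequalities of $S$ as $(x,y,1)^Tc^l\geq0$ with integer vectors $c^l$. Apply Proposition \ref{prop:traj} to $a^l:=(c^l,-c^l)$, splitting $\xi=(\xi^+,\xi^-)$ accordingly. Then apply Propositions \ref{prop:graded} and \ref{prop:lattice} to $R$. Consider the system
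\begin{equation}\label{eq:final}
 \mu\geq1,\qquad(x,y,1)=\xi^+-\xi^-,\qquad(\xi,\zeta)\in\mu R_0,\qquad Mz\geq\mu c+K\zeta .
\end{equation}
Divide the last two conditions by $\mu$. By the three propositions, they can be satisfied by some $\zeta$ and $z$ if and only if $\xi/\mu$ lies in the unit cube and $\xi^Ta^l\geq0$ for all $l$. Since $\mu$ can be arbitrarily large, \eqref{eq:final} is solvable if and only if $(x,y)\in S$.

The system is linear. We make $\mu$, $\xi$, $\zeta$ components of the plan and require that $\Delta_1$ and $\Delta_2$ annihilate them. This gives the form \eqref{eq:F}.
\end{proof}

\begin{cor}\label{cor:undec}
Let $n=q=1$ and $C=\R_+$, and consider periodic mappings on $\N^2$ or on $\Z^2$.
\begin{enumerate}[(i)]
\item Neither the feasible nor the infeasible instances of \eqref{eq:p} are recursively enumerable. The same holds for rational periodic systems $Mz\geq b$.
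\item No algorithm computes a solution of \eqref{eq:p}, even if it is known that $F$ is polyhedral convex and that \eqref{eq:p} is bounded with exactly one minimizer.
\item There is a fixed $F$ for which ``$y\in F(x)$'' is undecidable for $x,y\in\N$.
\end{enumerate}
\end{cor}
\begin{proof}
We apply Theorem \ref{thm:two}, padding lists of inequalities with $0\geq0$.

(i) For a recursively enumerable set $W\subseteq\N$, list $y\geq l$ for $l\in W$. The instance is feasible if and only if $W$ is finite. Finiteness is $\Sigma^0_2$-complete \cite{Soa87}, so neither it nor its negation is recursively enumerable. For the second statement, make $x$ and $y$ constant components of the plan.

(ii) List $0\leq x\leq1$ and $y\geq x$, and add $x\geq1$ when a given machine halts. The only solution is $\{1\}$ if the machine halts and $\{0\}$ otherwise.

(iii) Let $W$ be recursively enumerable and undecidable, and list $y-2lx+l^2\geq1$ for $l\in W$. For $j\in\N$, we have $j^2\in F(j)$ if and only if $j\notin W$.
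\end{proof}

Under a growth restriction, the class of graphs can be described exactly.

\begin{cor}
Let $k\geq2$ and $L\geq3$ be integers, and admit in \eqref{eq:F} only plans with $\|z(v)\|=O((1+\|v\|)^L)$. Then the graphs of periodic mappings are exactly the coordinate projections of effectively convex sets.
\end{cor}
\begin{proof}
Plans of cubic growth suffice in Theorem \ref{thm:two}, and a coordinate is projected out by making it a constant component of the plan.

Conversely, let $Q_T$ be the set of all $(x,y,\Gamma)$ for which some $z$ satisfies the constraints in \eqref{eq:F} and $\|z(v)\|_\infty\leq\Gamma(1+\|v\|_1)^L$ at all nodes with $\|v\|_1\leq T$. Each $Q_T$ is a rational polyhedron, computable by Fourier--Motzkin elimination. So $\bigcap_TQ_T$ is effectively convex. For a point of this intersection, a diagonal subsequence of the corresponding plans converges pointwise to a plan satisfying all conditions. Hence the graph is the projection of $\bigcap_TQ_T$.
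\end{proof}

\section{Conclusions}

For periodic linear constraints without initial conditions, the number of indices decides whether set optimization admits a general solution method. With the index set $\N$, eliminating infinitely many variables preserves polyhedral convexity, and every problem can be solved in finitely many steps. With $\N^2$, every effectively convex graph occurs, and even feasibility is undecidable. We have not treated the two-sided index set $\Z$, and an exact description of the graphs for $k\geq2$ and plans of unrestricted growth remains open.

\begin{thebibliography}{99}
\bibitem{AhmGun18} A.~A. Ahmadi and O. G\"unl\"uk. Robust-to-dynamics optimization. arXiv:1805.03682.
\bibitem{Ber66} R. Berger. The undecidability of the domino problem. \emph{Mem. Amer. Math. Soc.} 66, 1966.
\bibitem{Dan82} G.~B. Dantzig. Reminiscences about the origins of linear programming. \emph{Oper. Res. Lett.} 1, 1982.
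\bibitem{Ful60} A.~T. Fuller. Relay control systems optimized for various performance criteria. \emph{Proc. First IFAC Congress}, 1960.
\bibitem{Gui24} Q. Guilmant, E. Lefaucheux, J. Ouaknine and J. Worrell. The 2-dimensional constraint loop problem is decidable. arXiv:2405.12992.
\bibitem{HamLoe24} A.~H. Hamel and A. L\"ohne. Multi-objective stochastic linear programming with recourse and flexible decision making. arXiv:2407.04602.
\bibitem{LeiHei18} J. Leike and M. Heizmann. Geometric nontermination arguments. \emph{Proc. TACAS}, 2018.
\bibitem{Loe23} A. L\"ohne. A solution method for arbitrary polyhedral convex set optimization problems. arXiv:2310.06602.
\bibitem{Loe23ex} A. L\"ohne. Existence of solutions for polyhedral convex set optimization problems. arXiv:2304.09298.
\bibitem{Loe24} A. L\"ohne. A decision-making method in polyhedral convex set optimization. arXiv:2409.17998.
\bibitem{LoeSch13} A. L\"ohne and C. Schrage. An algorithm to solve polyhedral convex set optimization problems. \emph{Optimization} 62, 2013.
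\bibitem{LoeWei16} A. L\"ohne and B. Wei{\ss}ing. Equivalence between polyhedral projection, multiple objective linear programming and vector linear programming. \emph{Math. Methods Oper. Res.} 84, 2016.
\bibitem{Min67} M. Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.
\bibitem{Rob80} H. Robbins. Junction phenomena for optimal control with state-variable inequality constraints of third order. \emph{J. Optim. Theory Appl.} 31, 1980.
\bibitem{SieSon95} H.~T. Siegelmann and E.~D. Sontag. On the computational power of neural nets. \emph{J. Comput. System Sci.} 50, 1995.
\bibitem{Soa87} R.~I. Soare. \emph{Recursively Enumerable Sets and Degrees}. Springer, 1987.
\bibitem{Tar51} A. Tarski. \emph{A Decision Method for Elementary Algebra and Geometry}. University of California Press, 1951.
\bibitem{Tiw04} A. Tiwari. Termination of linear programs. \emph{Proc. CAV}, 2004.
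\bibitem{Term1} \emph{Termination is decidable for linear constraint loops over the reals}. arXiv:2612.11770, 2026.
\bibitem{Term2} \emph{On the termination of linear constraint loops}. arXiv:2612.20477, 2026.
\end{thebibliography}

\end{document}
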